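# Sure Screening for Structural Break Predictive Regression at the Optimal Dimension, Number of Breaks and Signal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study predictor screening in a regression with $T$ observations, $m_0$ structural breaks and $p$ stationary, integrated or cointegrated predictors. Qin, Zhang, Zhang and Zu (2026) obtained sure screening when $m_0p=o(\sqrt T)$, $m_0=O(\log T)$, and no active coefficient averages to zero over time. We propose Segmented Forward Screening (SFS), whose cost is linear in $p$, and prove sure screening when $m_0+\log p=o(T)$. The result needs $2+\delta$ moments and absolute regularity at any rate. It allows any number of stochastic trends and coefficients that cancel across regimes, and no procedure can relax its growth condition. For sub-Gaussian data and a bounded number of active predictors, SFS succeeds once the squared coefficients of each active predictor sum to a large multiple of $\log p+m_0\log(eT/m_0)$, for $m_0\ge2$. We prove a matching lower bound. After screening, breaks can be located in regimes whose length is only of order $\log T$.

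## 1 INTRODUCTION

Predictive regressions in economics and finance draw on many candidate series. These series are often persistent, and their predictive content changes over time. Screening, introduced by Fan and Lv (2008), shortens the list of candidates before a detailed model is fitted. A procedure has the *sure screening property* if its list contains every active predictor with probability tending to one.

Cointegration and breaks have mostly been treated separately. Lee, Shi and Gao (2022) and Mei and Shi (2024) describe the difficulties that cointegration causes for the LASSO. Chen, Liao, Mei and Shi (2026) obtain an oracle property with $p>T$ for the global minimizer of a constrained nonconvex criterion. Huang, Ing and Tsay (2025) prove sure screening by forward regression for a unit-root response, and their Remark 3.4 leaves open the case of many cointegrated predictors. These papers assume constant coefficients.

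For stationary predictors, Rinaldo et al. (2021), Xu et al. (2024) and Cho, Kley and Li (2024) locate breaks when regime length times squared jump size is at least of order $\log p$. Chudik, Pesaran and Sharifvaghefi (2024) select variables under parameter instability through time-averaged marginal effects. Tu and Xie (2023) allow both breaks and persistence, with a fixed number of predictors.

The closest work is Qin, Zhang, Zhang and Zu (2026), henceforth QZZZ. Their Sure Independence Canonical Screening (SICS) ranks predictors by leave-one-out canonical correlations. Their Theorem 3.1 gives sure screening when

$$
m_0p=o(T^{1/2}),\qquad m_0=O(\log T),\qquad r_F=o(T^{1/2-\tau}),
\tag{1.1}
$$

where $r_F$ is the number of stochastic trends and $\tau\in(0,1/2)$. It also requires more than four moments, errors independent of the predictors, and a nonzero time average for each active coefficient. SICS is undefined for $p>T$, so a different procedure is needed there.

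This paper makes three contributions.

First, Theorem 3.1 replaces (1.1) by

$$
m_0+\log p=o(T)
\tag{1.2}
$$

for absolutely regular data, with no condition on $r_F$. Under the strong mixing condition of QZZZ, it allows $m_0=o(T)$ and any polynomial $p$. It needs only $2+\delta$ moments, lets the errors feed back into later predictors, and lets coefficients cancel over time.

Second, we determine how weak an active predictor can be. Theorem 3.2 gives the threshold $\log p+m_0\log(eT/m_0)$, in which the price $\log p$ is paid once for all regimes together. Theorem 3.3 shows that (1.2) is necessary and that this threshold is minimax. If only nonrandom coefficient paths are admitted, the bounds match for $2\le m_0\le T^{1/2-\epsilon}$ and differ by at most a logarithmic factor beyond that.

Third, Theorem 3.4 recovers the active set, the breaks and the active set of each regime. Its condition on the spacing of breaks does not involve $p$.

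Section 2 defines the model and the procedures, Section 3 states the theory, and Section 4 concludes. The supplementary material contains the proofs.

**Notational Conventions.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Subscripts that are sets select coordinates or dates. For a sequence $b_0,b_1,\dots$ we put $b_t=b_0$ for $t<0$ and $\nabla b_t=b_t-b_{t-1}$. A *partition* $\mathcal P$ divides $\{1,\dots,T\}$ into $|\mathcal P|$ intervals, called *cells*. Throughout, $p,T\ge2$.

## 2 MODEL AND ESTIMATION

### 2.1 Models

We observe $(x_t,y_{t+1})\in\mathbb R^p\times\mathbb R$ for $t=0,\dots,T$, where

$$
y_{t+1}=a_t+\gamma_t'x_t+u_{t+1},\qquad x_t=\mu_t+\xi_t .
\tag{2.1}
$$

The unobserved component $\mu_t$ is an exogenous trend of any rank. Only the increments of $\xi_t$ will be restricted, so $\xi_t$ may itself be integrated or cointegrated. QZZZ have stationary predictors $z_t$ and integrated predictors $w_t=QF_t+e_t$. Their model is the case $\xi_t=(z_t',e_t')'$ and $\mu_t=(0',(QF_t)')'$, with $a_t=0$ and $\gamma_t'\mu_l=0$ for all $t,l$.

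The breaks $t_1^0<\dots<t_{m_0}^0$ are the dates at which $(a_t,\gamma_t)\ne(a_{t-1},\gamma_{t-1})$. Define

$$
G^0=\{j:\gamma_{jt}\ne0\text{ for some }t\},\qquad s=|G^0|\ge1,\qquad
\mathcal E_j=\sum_{t=1}^T\gamma_{jt}^2,\qquad \mathcal E_{\min}=\min_{j\in G^0}\mathcal E_j .
$$

We call $\mathcal E_j$ the *energy* of predictor $j$.

In Theorems 3.1 and 3.2 the path $(a_t,\gamma_t)$ may depend on the predictors and errors, as it does under endogenous regime switching. In that case $G^0$ is nonrandom, and $m_0$ and $\mathcal E_{\min}$ denote nonrandom upper and lower bounds that hold almost surely.

### 2.2 SFS Predictor Selection

A cointegrated predictor explains little in levels until its partners are in the model. This obstructs any search that adds one predictor at a time. Differencing removes the obstacle, but it creates bias when $u_t$ is correlated with $\nabla x_t$. We therefore use the filters

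$$
\nabla_qb_t=b_t-\frac1q\sum_{l=1}^qb_{t-l}=\sum_{l=0}^{q-1}\Big(1-\frac lq\Big)\nabla b_{t-l},\qquad q\ge1 .
$$

Let $Y_t,D_t,\varepsilon_t$ be the results of applying $\nabla_q$ to the sequences $(y_{t+1}),(x_t),(u_{t+1})$. Call a date $t$ *exceptional* if $t_i^0\le t<t_i^0+q$ for some $i$. At all other dates,

$$
Y_t=\gamma_t'D_t+\varepsilon_t .
\tag{2.2}
$$

For an interval $I$, a set $A$ of predictors and a penalty $\lambda>0$, put

$$
\mathrm{RSS}_I(A)=\min_{c,v}\sum_{t\in I}(Y_t-c-v'D_{A,t})^2,\qquad
\Phi(A)=\min_{\mathcal P}\Big\{\sum_{I\in\mathcal P}\mathrm{RSS}_I(A)+\lambda|\mathcal P|\Big\}.
$$

Given a list size $d_T$, SFS proceeds as follows.

1. For each $q$, start from $\widehat G_{q,0}=\emptyset$.
2. Form $\widehat G_{q,k+1}$ by adding an index $j\notin\widehat G_{q,k}$ that minimizes $\Phi(\widehat G_{q,k}\cup\{j\})$. If no index remains, leave the set unchanged.
3. Return $\widehat G=\bigcup_{q\le\sqrt{d_T}}\widehat G_{q,\lfloor\sqrt{d_T}\rfloor}$.

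Then $|\widehat G|\le d_T$. Computing $\Phi$ by dynamic programming (Jackson et al., 2005) gives a total cost of $O(pT^2d_T^3)$. No unit root test or cointegration analysis is used.

**Remark 2.1.** Forward screening was studied by Wang (2009) and Ing and Lai (2011), and by Kolar and Xing (2010) for several regressions with a common support. Penalized segmentation goes back to Yao (1988). Subtracting a past mean is related to the recursive demeaning of So and Shin (1999) and to the instruments of Phillips and Magdalinos (2009). SFS segments the sample afresh for each candidate set, and our proofs do not need these segmentations to be correct.

### 2.3 Refining Procedures for the Predictors and Break Points

Take $q=1$ and thresholds $\omega_1,\omega_2>0$.

1. Let $A=\widehat G_{1,k}$ for the first $k$ with $\Phi(\widehat G_{1,k})-\Phi(\widehat G_{1,k+1})\le\omega_1$. Put $\widetilde G=\{j\in A:\Phi(A\setminus\{j\})-\Phi(A)>\omega_1\}$.
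2. Call an interval $I$ *significant* if splitting it into at most three subintervals lowers $\mathrm{RSS}_I(\widetilde G)$ by more than $\omega_2$. Repeatedly choose a shortest significant interval disjoint from those already chosen, until none is left. Their left endpoints are $\widehat t_1<\dots<\widehat t_{\widehat m}$.
3. Let $I_1,I_2,\dots$ be the maximal intervals left uncovered, in order. Put $\widetilde G_i=\{j\in\widetilde G:\mathrm{RSS}_{I_i}(\widetilde G\setminus\{j\})-\mathrm{RSS}_{I_i}(\widetilde G)>\omega_2\}$.

The deletion in Step 1 follows Ing and Lai (2011). Step 2 uses the narrowest-over-threshold principle of Baranowski, Chen and Fryzlewicz (2019).

## 3 ASYMPTOTIC THEORY

Section 3.1 proves sure screening under (1.2), Section 3.2 treats weak signals and lower bounds, and Section 3.3 treats the refinements. The positive constants $K,c_0,\delta$ do not depend on $T$. Write $\zeta_t=(\nabla\xi_t',u_{t+1})'$ for $0\le t\le T$.

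### 3.1 On the SFS Estimated Predictor Set $\widehat G$

**Assumption 1.**

1. The process $\mu$ is independent of $(\xi,u)$, and $\max_t\|\gamma_t\|\le K$.
2. $\mathrm E\zeta_t=0$, and $\mathrm E(u_{t+1}\nabla\xi_l)=0$ for $l\le t$.
3. $\lambda_{\min}(\mathrm{Cov}(\nabla\xi_t))\ge c_0$ for $1\le t\le T$.

Let $\alpha(g)\le\beta(g)$ be the strong mixing and absolute regularity coefficients of $(\zeta_t)$ at lag $g$, maximized over dates and over $T$. Stationarity is not assumed.

**Assumption 2.**

1. $\max_{j,t}\mathrm E|\zeta_{jt}|^{2+\delta}\le K$.
2. $T^{-1}\sum_{t=1}^T\big(\|\nabla\mu_{G^0,t}\|^2+|\gamma_t'\nabla\mu_t|^{2+\delta}\big)=O_p(1)$.
3. Either (a) $\beta(g)\to0$ and $\log p=o(T)$, or (b) $\alpha(g)\le Kg^{-\delta}$ and $p\le T^K$.
4. $s\le K$, $m_0=o(T)$ and $\mathcal E_{\min}\ge c_0T$.

The size and dynamics of the trends of inactive predictors are unrestricted. So are the spacing of the breaks and the largest eigenvalue of $\mathrm{Cov}(\nabla\xi_t)$.

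**Theorem 3.1.** *Let Assumptions 1 and 2 hold. If $d_T\to\infty$, $\lambda\to\infty$ and $(m_0+1)\lambda=o(T)$, then*

$$
P(G^0\subset\widehat G)\longrightarrow1 .
$$

**Remark 3.1.** This covers the setting of Theorem 3.1 of QZZZ, for example with $\lambda=\sqrt T$. We read their conditions uniformly in $T$: the coefficient vectors and the spectral densities of the $I(0)$ series are bounded in norm, and the limiting time average of each active coefficient is a fixed number.

Under this reading, Assumption 2(2) holds because $\gamma_t'\nabla\mu_t=0$ and $\nabla\mu_{jt}$ has bounded variance. Their mixing condition gives $\alpha(g)=O(1/g)$. A bounded spectral density and a variance bounded below leave a fixed amount of spectral mass away from frequency zero, which gives Assumption 1(3). Their gap condition forces each active coefficient to have a nonzero average, since otherwise deleting the predictor would not lower the population canonical correlation. The Cauchy–Schwarz inequality then gives $\mathcal E_{\min}\ge c_0T$.

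A coefficient equal to $1$ on half of the sample and $-1$ on the other half is excluded there and allowed here.

### 3.2 On the Minimal Signal Strength

For weak signals we replace Assumption 2 by the following.

**Assumption 3.**

1. The process $u$ is independent of $\xi$, and $|\nabla\mu_{jt}|\le K$ for $j\in G^0$.
2. There is a finite or infinite sequence $\eta$ of independent centered variables with $\mathrm E\exp(\eta_i^2/K^2)\le2$ such that, for each coordinate $j$, $(\zeta_{jt})_{t=0}^T=\mathcal A_j\eta$ for a nonrandom matrix with $\|\mathcal A_j\|\le K$.

This allows stationary, unit-root and cointegrated linear processes with sub-Gaussian innovations, with the stochastic trends placed in $\xi$. No mixing condition is imposed.

**Theorem 3.2.** *Let Assumptions 1 and 3 hold, with $m_0<T$. There are constants $C_1,C_2,d_0$, depending only on $(K,c_0,s)$ and at most polynomially on $s$, with the following property. For any $\pi\in(0,1)$, if*

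$$
\lambda\ge C_1\log\frac{eT}{m_0+1},\qquad
\mathcal E_{\min}\ge C_2\Big\{\log\frac p\pi+(m_0+1)\lambda\Big\},
\tag{3.1}
$$

*then $P(G^0\subset\widehat G_{1,d_0})\ge1-\pi$.*

The choice $\lambda=C_1\log(eT)$ needs no knowledge of $m_0$. The theorem is nonasymptotic, so $s$ may grow with $T$.

The lower bounds hold already in a very simple design.

**Theorem 3.3.** *Let the $x_{jt}$ be independent uniform signs, and let the errors be independent $N(0,1)$ variables, independent of the predictors. Let $2\le m<T$ and $p\ge4d$. Consider paths with $a_t=0$, $s=1$, $\|\gamma_t\|\le1$ and at most $m$ breaks. For any procedure $\check G$ that returns at most $d$ indices:*

1. *there is a nonrandom path with*
$$
\mathcal E_{\min}\ge c\min\Big\{T,\ \log\frac pd+m\log\Big(e+\frac T{m^2}\Big)\Big\}
\quad\text{and}\quad P(G^0\subset\check G)\le2(d/p)^{1/4},
$$
*where $c>0$ is an absolute constant;*
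2. *there is a path, depending on the predictors, with*
$$
\mathcal E_{\min}\ge\frac m{60d}\log\frac{eT}m\quad\text{and}\quad P(G^0\subset\check G)\le\frac12 .
$$

**Remark 3.2.** Let $p\to\infty$ and $d\le\sqrt p$. If $m$ or $\log p$ is at least a fixed fraction of $T$, part 1 gives a predictor with energy of order $T$ that is missed with probability tending to one. Hence (1.2) cannot be relaxed in Theorem 3.1.

For bounded $s$, fixed $d\ge d_0$ and $\log p\le T$, Theorems 3.2 and 3.3 show that the minimax energy threshold has order

$$
\log p+m\log(eT/m).
$$

Over nonrandom paths, part 1 gives the same order when $m\le T^{1/2-\epsilon}$ for a fixed $\epsilon>0$.

### 3.3 On the Refinement Procedures

Here the path is nonrandom. Put $t_0^0=1$, $t_{m_0+1}^0=T+1$, $n_i=t_i^0-t_{i-1}^0$ and $\Delta_i=\|\gamma_{t_i^0}-\gamma_{t_i^0-1}\|$. Let $G_i^0$ be the support of $\gamma_t$ in the $i$th regime.

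**Theorem 3.4.** *There are constants $C_1,\dots,C_5$ of the kind in Theorem 3.2 with the following property. Suppose the conditions of that theorem hold with $\pi=1/T$, and take $\omega_1=C_3\{\log(pT)+(m_0+1)\lambda\}$ and $\omega_2=C_4\log T$. With probability at least $1-2/T$:*

1. *$\widetilde G=G^0$;*
2. *if $h_i:=\lceil C_5\Delta_i^{-2}\log T\rceil\le\min(n_i,n_{i+1})/10$ for all $i\le m_0$, then $\widehat m=m_0$ and $|\widehat t_i-t_i^0|\le2h_i$ for all $i$;*
3. *if, in addition, every nonzero coefficient in regime $i$ satisfies $n_i\gamma_{jt}^2\ge C_5\log T$, for all $i$, then $\widetilde G_i=G_i^0$ for all $i$.*

**Remark 3.3.** With bounded $s$, energies of order $T$, and jumps and nonzero coefficients of constant size, one may take $p=\exp(T^{0.9})$ and regimes of length $\log^2T$. Such regimes are far shorter than $\log p$. The gain over the change point results cited in Section 1 comes from pooling across regimes. It relies on the union $G^0$ being small, which those results do not require.

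## 4 CONCLUSION

SFS screens stationary and cointegrated predictors throughout the range $m_0+\log p=o(T)$, which cannot be enlarged. For bounded sparsity and light tails it attains the minimax signal threshold.

Some questions remain open. The sharp threshold is proved only for errors independent of the predictors, and its dependence on $s$ is not optimized. A logarithmic gap remains for nonrandom paths with very many breaks. The tuning constants in Theorems 3.2 and 3.4 depend on model bounds, and we have not studied their choice from data or the numerical performance of SFS.

# Supplementary Material

## A Proofs of main results

### A.1 The Proof of Theorem 3.1

We begin with a deterministic analysis of the search. Fix $q$ and numbers $0<\kappa\le H$, and put

$$
\rho=H/\kappa,\qquad d_0=s\lceil24s\rho^2\rceil,\qquad M=(q+1)m_0+1 .
$$

Let $\mathcal P^0$ consist of the exceptional dates, as singletons, and the maximal intervals of other dates. Then $|\mathcal P^0|\le M$, and $\gamma_t$ is constant on each cell.

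Write $\bar A=A\cup G^0$. Let $D_{I,A}$ be the matrix with rows $D_{A,t}'$, $t\in I$. Let $\Pi_{I,A}$ be the projection onto the span of its columns and the constant vector $\mathbf 1$. Call $I$ *regular for $A$* if

$$
\min_c\|D_{I,\bar A}v-c\mathbf 1\|^2\ge\kappa|I|\,\|v\|^2\quad\text{for all }v,
\tag{A.1}
$$

$$
\sum_{t\in I}\|D_{G^0,t}\|^2\le H|I| .
\tag{A.2}
$$

A singleton is never regular. Define

$$
W_t=\kappa\|\gamma_t\|^2+Y_t^2\,1\{t\text{ is not exceptional}\},
$$

$$
N_I=\|\Pi_{I,\bar A}\varepsilon_I\|^2,\qquad Z_I=1\{I\text{ is not regular for }A\}\sum_{t\in I}W_t ,
$$

and let $\phi(A)=\Phi(A)-\sum_{t=1}^T\varepsilon_t^2$.

**Lemma A.1.** *Suppose that, for some $\psi\ge0$, all $|A|\le d_0+1$ and all partitions $\mathcal P$,*

$$
\sum_{I\in\mathcal P}(2N_I+Z_I)\le\psi+\frac{\lambda|\mathcal P|}{16\rho},
\tag{A.3}
$$

*and that*

$$
\kappa\mathcal E_{\min}\ge32\psi+32s\rho\lambda M .
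\tag{A.4}
$$

*Then $G^0\subset\widehat G_{q,d_0}$. Moreover, for $|A|\le d_0+1$:*

*(a) if $G^0\subset A$, then $|\phi(A)|\le\psi+2\lambda M$;*

*(b) otherwise $\phi(A)\ge\kappa\mathcal E_{\min}/4$, and adding some predictor lowers $\Phi(A)$ by at least $\kappa\mathcal E_{\min}/(8s\rho)$.*

Step 3 below uses the eigenvalue bound of Das and Kempe (2011). The counting in Step 4 is in the spirit of Zhang (2011).

*Proof.* Fix $A$ and put

$$
\mathcal E=\sum_{j\notin A}\mathcal E_j,\qquad \mathcal E(I)=\sum_{t\in I}\sum_{j\notin A}\gamma_{jt}^2,\qquad r_I=\mathrm{RSS}_I(A)-\|\varepsilon_I\|^2 .
$$

*Step 1: one cell.* Let $I$ lie in a cell of $\mathcal P^0$. For $g$ in the range of $\Pi_{I,A}$, the vector $w=Y_I-\varepsilon_I-g$ lies in the range of $\Pi_{I,\bar A}$. This follows from (2.2), and is trivial for a singleton. Hence $\|Y_I-g\|^2-\|\varepsilon_I\|^2=\|w\|^2+2w'\Pi_{I,\bar A}\varepsilon_I$, so

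$$
\tfrac12\|w\|^2-2N_I\le\|Y_I-g\|^2-\|\varepsilon_I\|^2\le2\|w\|^2+N_I .
\tag{A.5}
$$

If $I$ is regular, then $\|w\|^2\ge\kappa\mathcal E(I)$ for every $g$. Also $\|w\|^2\le H\mathcal E(I)$ when $g$ uses the true coefficients on $A$. If $I$ is not regular, then $-2N_I\le r_I\le Z_I$ and $\kappa\mathcal E(I)\le Z_I$. In both cases,

$$
\tfrac\kappa2\mathcal E(I)-2N_I-Z_I\le r_I\le2H\mathcal E(I)+2N_I+Z_I .
\tag{A.6}
$$

The left side is nonpositive when $I$ is not regular.

*Step 2: the criterion.* Using $\mathcal P^0$ in the definition of $\Phi$, together with (A.6) and (A.3), gives

$$
\phi(A)\le2H\mathcal E+\psi+2\lambda M .
\tag{A.7}
$$

Let $\mathcal R$ be the common refinement of $\mathcal P^0$ and a partition attaining $\Phi(A)$. Refining adds at most $M$ cells and does not increase the residual sum of squares. Thus

$$
\sum_{I\in\mathcal R}r_I+\lambda|\mathcal R|\le\phi(A)+\lambda M .
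\tag{A.8}
$$

By (A.6) and (A.3) again,

$$
\phi(A)\ge\tfrac\kappa2\mathcal E-\psi-\lambda M+\tfrac12\lambda|\mathcal R| .
\tag{A.9}
$$

Inequalities (A.7) and (A.9) prove (a). They also give $\lambda|\mathcal R|\le4H\mathcal E+4\psi+6\lambda M$. Therefore

$$
\sum_{I\in\mathcal R\text{ regular}}r_I\ge\tfrac\kappa2\mathcal E-\psi-\frac{\lambda|\mathcal R|}{16\rho}\ge\tfrac\kappa4\mathcal E-2\psi-\lambda M .
\tag{A.10}
$$

*Step 3: the gain from one predictor.* On a regular cell let $\hat e=Y_I-\Pi_{I,A}Y_I$ and $b_j=\hat e'D_{I,j}$, so that $b_j=0$ for $j\in A$. By (A.1),

$$
r_I\le\mathrm{RSS}_I(A)-\mathrm{RSS}_I(\bar A)\le\max_v\Big\{2\sum_{j\in G^0}v_jb_j-\kappa|I|\,\|v\|^2\Big\}=\frac{\sum_{j\in G^0}b_j^2}{\kappa|I|}.
$$

By (A.2), adding $j\in G^0$ lowers $\mathrm{RSS}_I(A)$ by at least $b_j^2/(H|I|)$. The average reduction over $j\in G^0$ is thus at least $r_I/(s\rho)$. On other cells it is nonnegative.

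Now suppose $G^0\not\subset A$, so that $\mathcal E\ge\mathcal E_{\min}$. Use $\mathcal R$ in the definition of $\Phi(A\cup\{j\})$. By (A.8), (A.10) and (A.4),

$$
\Phi(A)-\min_j\Phi(A\cup\{j\})\ge\frac{\kappa\mathcal E/4-2\psi-\lambda M}{s\rho}-\lambda M\ge\frac{\kappa\mathcal E}{8s\rho}.
\tag{A.11}
$$

By (A.7), (A.9) and (A.4),

$$
\kappa\mathcal E/4\le\phi(A)\le3H\mathcal E .
\tag{A.12}
$$

This proves (b).

*Step 4: counting steps.* Suppose an active predictor is missing and the next $n$ steps add only inactive predictors. Then $\mathcal E$ stays constant, and (A.11) and (A.12) give $0<3H\mathcal E-n\kappa\mathcal E/(8s\rho)$. Hence $n<24s\rho^2$. A new active predictor therefore enters within every $\lceil24s\rho^2\rceil$ steps, and all have entered after $d_0$ steps. ∎

We use two standard facts about mixing.

- Davydov (1968): if $X,X^*$ have strong mixing coefficient $\alpha$ and $2<r\le\infty$, then $|\mathrm{Cov}(X,X^*)|\le C\alpha^{1-2/r}\|X\|_{L^r}\|X^*\|_{L^r}$, with $C$ absolute.
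- Berbee (1979), applied successively: suppose each term of a finite sequence of random vectors has absolute regularity coefficient at most $\beta$ with the preceding terms. Then the sequence can be coupled with an independent sequence having the same marginals, so that each term differs from its copy with probability at most $\beta$.

Part (a) of the next lemma adapts the subsampling idea of Nobel and Dembo (1993).

**Lemma A.2.** *Let $\chi_1,\dots,\chi_n$ have mixing coefficients bounded by functions $\alpha(\cdot),\beta(\cdot)$ that do not depend on $n$. Let $f_{ai}$, $a\le N$, $i\le n$, be measurable functions with values in $[0,1]$, and put $\bar f_{ai}=f_{ai}(\chi_i)-\mathrm Ef_{ai}(\chi_i)$. Assume either (a) $\beta(g)\to0$ and $\log N=o(n)$, or (b) $\alpha(g)=O(g^{-\delta})$ and $N\le n^{O(1)}$. Then, for each $\theta>0$ and uniformly in the choice of functions,*

$$
P\Big(\max_a\frac1n\sum_{i=1}^n\bar f_{ai}>\theta\Big)\to0 .
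$$

*Proof.* (a) Fix $g$ and apply the coupling within each residue class modulo $g$. Hoeffding's maximal inequality for the independent copies gives

$$
\mathrm E\max_a\Big|\frac1n\sum_i\bar f_{ai}\Big|\le\beta(g)+\sqrt{g\log(2N)/n}.
$$

Let $n\to\infty$ and then $g\to\infty$.

(b) Take any sequence of choices of the functions, and put $c=\min(\delta,1)/2$. For an interval $I$, let $S(I,\theta)=\{a:\sum_{i\in I}\bar f_{ai}>\theta|I|\}$. We prove by induction on $r\ge0$ that

$$
|S(I,\theta)|=O_p(Nn^{-rc})
\tag{A.13}
$$

for every fixed $\theta\in(0,1)$ and every sequence of intervals with length of order $n$. The case $r=0$ is trivial.

Split $I$ into $\lceil8/\theta\rceil$ nearly equal intervals. For large $n$, each has length at most $\theta|I|/4$. Any $a\in S(I,\theta)$ must then belong to $S(J,\theta/2)$ for at least three pieces $J$, and so for two nonadjacent pieces.

Fix nonadjacent pieces $J,J^*$ and a number $L>0$. Let $V\in\{0,1\}^N$ be the indicator vector of $S(J,\theta/2)$ if that set has at most $L$ elements, and let $V=0$ otherwise. Define $V^*$ likewise from $J^*$. Chebyshev's and Davydov's inequalities give $\max_a\mathrm EV_a=O(n^{-c})$. Hence $(\mathrm EV)'\mathrm EV^*=O(Ln^{-c})$.

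Let $\sigma$ be an independent vector of uniform signs. Then $\mathrm E(\sigma'V)^4\le3L^2$, and the same holds for $V^*$. The distance between $J$ and $J^*$ is of order $n$. Davydov's inequality with fourth moments, followed by Hölder's inequality in $\sigma$, gives

$$
\mathrm E(V'V^*)-(\mathrm EV)'\mathrm EV^*=\mathrm E\,\mathrm{Cov}(\sigma'V,\sigma'V^*\mid\sigma)=O(Ln^{-c}).
$$

Take $L$ to be a large multiple of $Nn^{-rc}$. By the induction hypothesis, $V'V^*$ equals $|S(J,\theta/2)\cap S(J^*,\theta/2)|$ with probability as close to one as we wish. By Markov's inequality this intersection has size $O_p(Nn^{-(r+1)c})$. Summing over the boundedly many pairs completes the induction.

For large $r$, (A.13) shows that the integer $|S(\{1,\dots,n\},\theta)|$ is $o_p(1)$. ∎

Write $u_J=(u_{t+1})_{t\in J}$. Given $\epsilon>0$, call an interval $J$ of length $b$ *good for $A$* if

$$
\min_c\|D_{J,A}v-c\mathbf 1\|^2\ge\tfrac18c_0b\|v\|^2\ \text{ for all }v,\qquad\|\Pi_{J,A}u_J\|^2\le\epsilon b .
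$$

By Davydov's inequality, the covariance matrix of $b$ consecutive values of any coordinate of $\zeta_t$ has norm at most

$$
\Lambda_b=C\Big(1+\sum_{g=1}^b\alpha(g)^{\delta/(2+\delta)}\Big)=o(b).
\tag{A.14}
$$

**Lemma A.3.** *Under Assumptions 1 and 2, fix $q,k$ and $\epsilon>0$. For all sufficiently large $b$,*

$$
P(J\text{ is not good for }A\mid\mu)\le\epsilon
$$

*for every $T$, every interval $J$ of length $b$ and every $A$ with $1\le|A|\le k$.*

*Proof.* Condition on $\mu$. Stochastic orders refer to $b\to\infty$ and are uniform in $T,J,A,\mu$.

Let $\Xi$ and $\widetilde\Xi$ have rows $\nabla\xi_{A,t}'$ and $\nabla_q\xi_{A,t}'$, $t\in J$. Let $\Pi^\mu$ be the projection onto the span of $\mathbf 1$ and the vectors $(\nabla_q\mu_{jt})_{t\in J}$, $j\in A$. Its rank is at most $k+1$, so (A.14) gives

$$
\|\Pi^\mu\widetilde\Xi\|+\|\Pi^\mu u_J\|=o_p(\sqrt b).
$$

Products of two coordinates of $\zeta$ at dates at most $q$ apart have bounded moments of order $1+\delta/2$. Truncating them at level $R$ causes an $L^1$ error $O(R^{-\delta/2})$. The averages of the truncated products have variance tending to zero, by mixing. With Assumption 1(2), this gives

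$$
\Xi'\Xi-\mathrm E\,\Xi'\Xi=o_p(b),\qquad\widetilde\Xi'u_J=o_p(b).
$$

Next, $\widetilde\Xi=L\Xi+O_p(1)$, where $L$ is lower triangular with entries $(1-(i-j)/q)_+$ for $i\ge j$. The remainder comes from the $q-1$ dates before $J$. The matrix $L+L'$ is the identity plus the Bartlett matrix $((1-|i-j|/q)_+)$, which is positive semidefinite. Thus $w'Lw\ge\|w\|^2/2$, and so $\|Lw\|\ge\|w\|/2$ for all $w$.

It follows that the smallest singular value of $B=\widetilde\Xi-\Pi^\mu\widetilde\Xi$ is at least $\sqrt{c_0b}/2-o_p(\sqrt b)$. The first requirement follows because $\|D_{J,A}v-c\mathbf 1\|\ge\|Bv\|$.

The range of $\Pi_{J,A}$ lies in the orthogonal sum of the ranges of $\Pi^\mu$ and $B$. Also $B'u_J=\widetilde\Xi'u_J-(\Pi^\mu\widetilde\Xi)'\Pi^\mu u_J=o_p(b)$. Therefore

$$
\|\Pi_{J,A}u_J\|^2\le\|\Pi^\mu u_J\|^2+\|B'u_J\|^2/\lambda_{\min}(B'B)=o_p(b).\qquad∎
$$

**Proof of Theorem 3.1.** By passing to subsequences we may take $s$ constant. Fix $\pi\in(0,1)$, and put $\kappa=c_0/16$ and $\psi=\kappa c_0T/64$. We choose the constants $q,R,\epsilon,H,b$ in this order.

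Let $\bar u_t=u_{t+1}-\varepsilon_t$, the average of the previous $q$ errors. By (A.14), $\mathrm E\bar u_t^2\le\Lambda_q/q$ for $t\ge q$. We can therefore fix $q$ such that, for large $T$ and with probability at least $1-\pi$,

$$
4\sum_t\bar u_t^2\le\psi/2 .
\tag{A.15}
$$

At a date that is not exceptional,

$$
Y_t=\sum_{l<q}(1-l/q)\gamma_{t-l}'\nabla\mu_{t-l}+\gamma_t'\nabla_q\xi_t+\varepsilon_t .
$$

So Assumptions 2(1) and 2(2) give $R\ge1$ such that, for large $T$ and with probability at least $1-\pi$,

$$
\sum_t\|D_{G^0,t}\|^2\le RT,\qquad\sum_t(4u_{t+1}^2+W_t)^{1+\delta/2}\le RT .
\tag{A.16}
$$

By Hölder's inequality we can fix $\epsilon>0$ such that (A.16) implies

$$
4\epsilon T+\sum_{t\in U}(4u_{t+1}^2+W_t)\le\psi/2\quad\text{whenever }|U|\le7\epsilon T .
\tag{A.17}
$$

Set $H=\max(\kappa,R/\epsilon)$, which fixes $\rho$ and $d_0$. Put $k=d_0+1+s$, and take $b\ge q$ from Lemma A.3.

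Divide the sample into $n=\lfloor T/b\rfloor$ blocks of length $b$ and a remainder. Given $\mu$, whether a block is good for a set depends only on the values of $\zeta_t$ in that block and the preceding one. Apply Lemma A.2 conditionally on $\mu$, with $N\le(p+1)^k$. With probability tending to one, each set of size at most $k$ has at most $2\epsilon n$ blocks that are not good for it. We verify (A.3) on the intersection of this event with (A.15) and (A.16).

Fix $|A|\le d_0+1$, and suppose first that $|\mathcal P|\le\epsilon T/b$. Let $U_0$ be the union of the remainder, the blocks not contained in a cell, and the blocks not good for $\bar A$. Then $|U_0|\le3\epsilon T$.

A cell with at most half of its dates in $U_0$ satisfies (A.1), because good blocks cover its other dates. The cells violating (A.2) have total length at most $RT/H\le\epsilon T$. Hence the union of $U_0$ and all irregular cells has at most $2|U_0|+\epsilon T\le7\epsilon T$ dates.

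Fitting separately on each block outside $U_0$, and fitting freely on $U_0$, enlarges the space of cellwise fits. Consequently,

$$
2\sum_{I\in\mathcal P}N_I\le4\sum_t\bar u_t^2+4\sum_{I\in\mathcal P}\|\Pi_{I,\bar A}u_I\|^2\le\frac\psi2+4\epsilon T+4\sum_{t\in U_0}u_{t+1}^2 .
$$

With (A.17), the left side of (A.3) is at most $\psi$.

If $|\mathcal P|>\epsilon T/b$, the left side of (A.3) is at most $\psi/2+RT$. So (A.3) holds for large $T$, because $\lambda\to\infty$.

Finally, (A.4) holds for large $T$, since $\kappa\mathcal E_{\min}\ge64\psi$ and $\lambda M=o(T)$. Lemma A.1 gives $G^0\subset\widehat G_{q,d_0}$, and $\widehat G_{q,d_0}\subset\widehat G$ once $\sqrt{d_T}\ge\max(q,d_0)$. Thus $\liminf P(G^0\subset\widehat G)\ge1-2\pi$, where $\pi$ is arbitrary. ∎

### A.2 The Proof of Theorem 3.2

From now on $q=1$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for $\eta$ as in Assumption 3, a fixed matrix $\Omega$ and $z>0$,

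$$
|\eta'\Omega\eta-\mathrm E\,\eta'\Omega\eta|\le CK^2\big(\|\Omega\|_F\sqrt z+\|\Omega\|z\big)
\tag{A.18}
$$

with probability at least $1-2e^{-z}$. It extends to infinite $\eta$ and bounded $\Omega$ of finite rank by truncation. In particular, if $\|\mathcal A\|\le2K$ and $\Pi$ is a fixed projection of rank $r$, then with the same probability

$$
\|\Pi\mathcal A\eta\|^2\le C(K)(r+z).
\tag{A.19}
$$

**Lemma A.4.** *Under Assumptions 1 and 3, let $\kappa=c_0/2$ and $H=\max(\kappa,2sC_0)$, for a suitable $C_0=C_0(K)$. Let $\mathcal G$ be a fixed family of sets, each containing $G^0$ and of size at most $k$. With probability at least $1-\pi$, the following holds for all $A\in\mathcal G$, all $n$ and all partitions with $n$ cells. The sum $\sum_I(2N_I+Z_I)$ and the total length of the irregular cells are both at most*

$$
C_k\{\log(|\mathcal G|/\pi)+n\log(eT/n)\},
$$

*where $C_k$ depends only on $(K,c_0,k)$ and is at most polynomial in $k$.*

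*Proof.* Put $z=\log(|\mathcal G|/\pi)+10kn\log(eT/n)$. Fix $A$, a partition with $n$ cells, and a subfamily $\mathcal U$ of its cells with union $U$. Define $\Xi_I$ and $\Pi_I^\mu$ on each cell as in Lemma A.3, and put $\Theta_I=\Xi_I'\Xi_I-\mathrm E\,\Xi_I'\Xi_I$.

Take a $1/4$-net of the unit sphere of $\mathbb R^A$ with at most $9^k$ points. The norm of a symmetric matrix $\Theta$ is at most twice the maximum of $|v'\Theta v|$ over this net (Vershynin, 2018, Chapter 4). For suitable $C_0$, each of the following inequalities fails with probability at most $2e^{-z}$:

$$
\begin{aligned}
&\sum_IN_I\le C_0z, &&\sum_I\|\Pi_I^\mu\Xi_{I,j}\|^2\le C_0z\quad(j\in A),\\
&\sum_{t\in U}\varepsilon_t^2\le C_0(|U|+z), &&\sum_{t\in U}D_{jt}^2\le C_0(|U|+z)\quad(j\in G^0),
\end{aligned}
$$

and, for each choice of net points $v_I$ and signs $\sigma_I$,

$$
\sum_{I\in\mathcal U}\sigma_Iv_I'\Theta_Iv_I\le C_0k\big(\sqrt{|U|z}+z\big).
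$$

The first line follows from (A.19), conditioning on $(\mu,\xi)$ and on $\mu$ respectively. The projections there have rank at most $(k+1)n\le z$. The second line follows from (A.19) and the bound on $\nabla\mu_{jt}$. The last inequality follows from (A.18), because the map $\eta\mapsto(\Xi_Iv_I)_{I\in\mathcal U}$ has norm at most $K\sqrt k$ and rank at most $|U|$.

There are at most $2^n\binom Tn\le\exp\{2n\log(eT/n)\}$ choices of the partition and $\mathcal U$. Each has at most $(2\cdot9^k)^n+2k+2$ inequalities. The total failure probability is therefore at most $\sum_n\pi e^{-n}\le\pi$.

Suppose all the inequalities hold. If $\mathcal U$ is the family of cells violating (A.2), then $2sC_0|U|\le sC_0(|U|+z)$, so $|U|\le z$.

A cell violating (A.1) has a unit vector $v$ with $\|\Xi_Iv\|^2-\|\Pi_I^\mu\Xi_Iv\|^2<c_0|I|/2$. By Assumption 1(3),

$$
c_0|I|/2\le\|\Theta_I\|+\|\Pi_I^\mu\Xi_I\|_F^2 .
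$$

Summing over these cells gives $c_0|U|/2\le2C_0k\sqrt{|U|z}+3C_0kz$, so $|U|\le Ck^2z$.

The irregular cells thus have total length at most $Ck^2z$. Finally, $W_t\le\kappa K^2+2K^2\|D_{G^0,t}\|^2+2\varepsilon_t^2$. Taking $\mathcal U$ to be the family of irregular cells gives $\sum_IZ_I\le Ck^3z$. ∎

**Proof of Theorem 3.2.** The numbers $\kappa$ and $H$ in Lemma A.4 do not depend on $k$. They fix $\rho=O(s)$ and $d_0=O(s^4)$. Apply the lemma with $k=d_0+1+s$ and $\mathcal G=\{\bar A:|A|\le d_0+1\}$, so that $|\mathcal G|\le p^{2k}$.

For any $\theta$, the maximum of $n\{\log(eT/n)-\theta\}$ over $n>0$ is $Te^{-\theta}$. Hence

$$
n\log\frac{eT}n\le n\log\frac{eT}{m_0+1}+m_0+1 .
$$

If $C_1\ge16\rho C_k$, then (A.3) holds with $\psi=2kC_k\{\log(p/\pi)+m_0+1\}$. We may assume $C_1\ge1$, so that $\lambda\ge1$. Since $M\le2(m_0+1)$, condition (3.1) implies (A.4) for a large enough $C_2$ that is polynomial in $s$. Lemma A.1 completes the proof. ∎

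### A.3 The Proof of Theorem 3.3

*Part 1.* We use the second moment method, as in Baraud (2002). Let $P_0$ be the law of the data when $\gamma\equiv0$. Given a prior on scalar paths $(g_t)$ with $g_0=0$, let $P_j$ be the mixture law when predictor $j$ has coefficient $g_t$. Put $L_j=dP_j/dP_0$.

Under $P_0$, the variables $x_{jt}y_{t+1}$, $t\le T$, are independent $N(0,1)$. Thus $\mathrm E_0L_j^2=\mathrm E\exp(\sum_tg_tg_t^*)$, where $g^*$ is an independent copy of $g$. Since $\sum_jP_0(j\in\check G)\le d$, the Cauchy–Schwarz inequality gives

$$
\frac1p\sum_jP_j(j\in\check G)\le\Big\{\frac dp\,\mathrm E\exp\Big(\sum_tg_tg_t^*\Big)\Big\}^{1/2}.
\tag{A.20}
$$

We use three priors.

(i) Let $g_t$ be constant for $t\ge1$, with energy $\min\{T,\frac12\log(p/d)\}$. The bound in (A.20) is at most $(d/p)^{1/4}$.

(ii) Let $g_1,\dots,g_{m-1}$ be independent uniform signs, and let the other values be zero. The energy is $m-1$. The products $g_tx_{jt}$ are independent of all predictors, so $P_j$ does not depend on $j$. The left side of (A.20) is at most $d/p$.

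(iii) Suppose $T/m^2\ge e^2$. Put $k=\lfloor m/2\rfloor$, $\ell=\lfloor\frac12\log(T/m^2)\rfloor$ and $n=\lfloor T/(k\ell)\rfloor\ge T/(2k\ell)$. Form $k$ groups of $n$ blocks of length $\ell$, all disjoint. Choose one block uniformly from each group, and let $g$ be the indicator of their union. The energy is $k\ell\ge m\log(T/m^2)/12$, and

$$
\mathrm E\exp\Big(\sum_tg_tg_t^*\Big)=\Big(1+\frac{e^\ell-1}n\Big)^k\le\exp\Big(\frac{2k^2\ell e^\ell}T\Big)\le e^{1/2}.
$$

All these paths have at most $m$ breaks. For each prior, some $j$ and some path in its support have success probability at most $2(d/p)^{1/4}$. Choosing the prior with the largest energy proves part 1.

*Part 2.* Put $k=\lfloor m/2\rfloor$ and $\ell=1+\lfloor\log(T/m)/(10d)\rfloor$. Take $\lfloor T/\ell\rfloor$ disjoint blocks of length $\ell$ in $\{1,\dots,T\}$. Say that a block *matches* if $x_{1t}x_{jt}$ is constant on it for each $j\le4d$. Blocks match independently, each with probability $2^{-(4d-1)(\ell-1)}$. Let $\mathcal M$ be the event that at least $k$ blocks match.

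If $\ell=1$, every block matches. Otherwise $T/m\ge e^{10}$. Since $\ell\le2^{\ell-1}$, the expected number of matching blocks is then at least

$$
\frac T2\,2^{-4d(\ell-1)}\ge k(T/m)^{3/5}\ge8k .
$$

Chebyshev's inequality gives $P(\mathcal M^c)\le1/4$.

For each $j\le4d$, define a path with active set $\{j\}$ as follows. On $\mathcal M$, let $\gamma_{jt}=x_{1t}x_{jt}$ on the first $k$ matching blocks and $\gamma_{jt}=0$ elsewhere. On $\mathcal M^c$, let $\gamma_{jt}=1$ for all $t$. This path has at most $m$ breaks, and its energy is at least $\min(k\ell,T)\ge m\log(eT/m)/(60d)$.

On $\mathcal M$, the $4d$ models produce identical data, so $\check G$ succeeds for at most $d$ of them. The average success probability is at most $1/4+P(\mathcal M^c)\le1/2$. ∎

### A.4 The Proof of Theorem 3.4

*Part 1.* Work on the event in the proof of Theorem 3.2. Choose $C_3$ and then enlarge $C_2$ so that

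$$
2\psi+4\lambda M\le\omega_1<\kappa\mathcal E_{\min}/(8s\rho).
$$

By Lemma A.1, the search stops at the first set that contains $G^0$, and this set has size at most $d_0$. Deleting an inactive predictor raises $\Phi$ by at most $2\psi+4\lambda M\le\omega_1$. Deleting an active one raises it by at least $\kappa\mathcal E_{\min}/4-\psi-2\lambda M>\omega_1$. Hence $\widetilde G=G^0$.

*Part 2.* Apply Lemma A.4 again, with $\mathcal G=\{G^0\}$ and $\pi=1/T$. Every interval is a cell of a partition with at most three cells. So there is $\nu=C\log T$ such that, with probability at least $1-1/T$, every interval has $N_I\le\nu$, and every interval of length at least $\nu$ is regular for $G^0$. Set $\omega_2=3\nu$, and choose $C_5$ with

$$
C_5\log T>\nu\max(4K^2,28/\kappa).
$$

An interval containing no break has $\mathrm{RSS}_I(G^0)=\|\varepsilon_I\|^2-N_I$, and the same holds for its subintervals. It is therefore not significant.

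Split $J_i=[t_i^0-h_i,t_i^0+h_i]$ into $\{t_i^0\}$ and the two sides $J_i^-,J_i^+$. The sides contain no break. They are regular, because $\Delta_i\le2K$ gives $h_i\ge\nu$. After the split, the residual sum of squares is at most $\|\varepsilon_{J_i^-}\|^2+\|\varepsilon_{J_i^+}\|^2$.

The squared distances from any common slope to the two true slopes sum to at least $\Delta_i^2/2$. Applying (A.5) and (A.1) on each side gives

$$
\mathrm{RSS}_{J_i}(G^0)\ge\|\varepsilon_{J_i^-}\|^2+\|\varepsilon_{J_i^+}\|^2+\kappa h_i\Delta_i^2/4-4\nu .
$$

Since $\kappa h_i\Delta_i^2/4>7\nu$, the interval $J_i$ is significant.

The intervals $J_i^*=[t_i^0-2h_i,t_i^0+2h_i]$ are pairwise disjoint. We show by induction that each chosen interval contains some $t_i^0$ and lies in $J_i^*$. A newly chosen interval is significant, so it contains a break $t_i^0$ not yet covered. By the induction hypothesis $J_i$ is still available. The chosen interval is therefore no longer than $J_i$, and it lies in $J_i^*$.

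The procedure continues while some break is uncovered and stops once all are covered. Thus $\widehat m=m_0$ and $|\widehat t_i-t_i^0|\le2h_i$.

*Part 3.* By part 2, $I_i$ lies in regime $i$, contains no break, and has length at least $n_i/2$. Deleting $j\notin G_i^0$ raises its residual sum of squares by at most $\nu$.

If $j\in G_i^0$, then $n_i\ge C_5K^{-2}\log T$, so $I_i$ is regular. By (A.6), deleting $j$ raises the residual sum of squares by at least $\kappa n_i\gamma_{jt}^2/4-2\nu>\omega_2$. Hence $\widetilde G_i=G_i^0$. ∎
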